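\documentclass[12pt,reqno]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{Thm}{Theorem}[section]
\newtheorem{Lem}{Lemma}[section]
\newtheorem{Def}{Definition}[section]
\newtheorem{Rem}{Remark}[section]
\allowdisplaybreaks

\title[The $L^4$ criterion for the controlled 2D LLG equation]{A direct proof of the $L^4$ regularity criterion for the controlled 2D Landau-Lifshitz-Gilbert equation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We consider the Landau-Lifshitz-Gilbert equation on a smooth bounded planar domain, with Neumann boundary condition, a control in $L^2(0,T;H^1(\Omega))$, and compatible $H^2$ initial data of unit length. A theorem of Patnaik and Sakthivel states that a weak solution with $\nabla m\in L^4(0,T;L^4(\Omega))$ is the unique regular solution, and bounds its norm. We prove this theorem, with a better bound, by testing the equation of the weak solution itself with $\Delta^2(I-\varepsilon\Delta)^{-1}m$. The proof needs no Galerkin scheme, local existence theorem or continuation argument. In a separate section we give short derivations of the optimality conditions for the associated control problem. There the target gradient lies in $L^6$, and the constant in the global condition depends on the data and on the admissible cost level.
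\end{abstract}

\maketitle

\section{Introduction}

The magnetization of a ferromagnet occupying a smooth bounded domain $\Omega\subset\mathbb R^2$ is modelled by a unit vector field $m:\Omega\times[0,T]\to\mathbb R^3$. Exchange interaction and an applied field $u$ produce the effective field $\Delta m+u$. With the physical constants normalized, $m$ obeys the Landau-Lifshitz-Gilbert (LLG) equation
\begin{equation}\label{LLG}
\begin{cases}
m_t=m\times(\Delta m+u)-m\times\big(m\times(\Delta m+u)\big)&\text{in }\Omega_T:=\Omega\times(0,T],\\
\partial_\eta m=0&\text{on }\partial\Omega\times(0,T],\\
m(\cdot,0)=m_0&\text{in }\Omega,
\end{cases}
\end{equation}
where $\eta$ is the outer normal. Throughout, the initial data satisfy
\begin{equation}\label{IC}
m_0\in H^2(\Omega),\qquad \partial_\eta m_0=0\ \text{ on }\partial\Omega,\qquad |m_0|=1.
\end{equation}

Patnaik and Sakthivel \cite{PS} regard $u$ as a control and minimize
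\begin{equation}\label{CF}
\mathcal J(m,u)=\frac14\int_{\Omega_T}|\nabla m-\nabla m_d|^4+\frac12\int_\Omega|m(T)-m_\Omega|^2+\frac12\int_{\Omega_T}\big(|u|^2+|\nabla u|^2\big)
\end{equation}
for given targets $m_d$ and $m_\Omega$. Their analysis rests on a regularity theorem \cite[Theorem 2.2]{PS}: if $u\in L^2(0,T;H^1(\Omega))$, then a weak solution with $\nabla m\in L^4(\Omega_T)$ is regular, whatever the size of the data. States of finite cost are therefore regular, as in the work of Casas and Chrysafinos \cite{CC} on the Navier-Stokes equations. This regularity theorem is the subject of the present paper.

Global weak solutions of the uncontrolled equation were constructed in \cite{AS}, and local regular solutions in \cite{CaF}. The Galerkin construction of \cite{CaF} was extended to \eqref{LLG} in \cite{PS0}. The proof in \cite{PS} starts from that local solution and continues it by two successive a priori estimates. One must also identify the given weak solution with the local one, a step left implicit there. For weak-strong uniqueness results, see \cite{DIP,DS}.

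The estimate closest to ours is due to Chung and Han \cite{CH}. For $\Omega=\mathbb R^2$ and $u=0$ they prove
\begin{equation}\label{CHI}
\frac{d}{dt}\|\Delta m\|_{L^2}^2+\|\nabla\Delta m\|_{L^2}^2\le C\|\nabla m\|_{L^4}^4\|\Delta m\|_{L^2}^2 .
\end{equation}
They work with solutions already known to be strong, and combine \eqref{CHI} with the local theory to obtain a continuation criterion. For the stochastic harmonic map flow, which has no term $m\times\Delta m$, higher regularity is obtained in \cite{H} by a bootstrap in several steps.

\medskip
\noindent{\bf The contributions of this paper are the following.}
\begin{itemize}
\item We obtain an inequality of the type \eqref{CHI} directly for the weak solution. The obstacle to smoothing the equation is the top-order term $m\times\Delta m$, which ordinarily produces a commutator. For $K=(I-\varepsilon\Delta)^{-1}\Delta m$, however, we have $\Delta m=K-\varepsilon\Delta K$, and so
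\begin{equation}\label{KEY}
(m\times\Delta m)\cdot\Delta K=(m\times K)\cdot\Delta K .
\end{equation}
The smoothing error in this term vanishes pointwise, and one application of Gronwall's lemma gives regularity on all of $[0,T]$. No second solution has to be constructed, kept on the sphere, continued, or compared with the first. The only results quoted are the textbook facts in Lemma \ref{STD}.
\item We derive the optimality conditions of \cite{PS} from the regularity theorem and one linear lemma, for $\nabla m_d\in L^6(\Omega_T)$ and with a data-dependent constant in the global condition. This part is not used in the regularity proof.
\end{itemize}

Smoothing by the resolvent is Yosida's classical device. The bound $|\nabla m|^2\le|\Delta m|$ and the use of Ladyzhenskaya's inequality are standard, and both appear in \cite{CH}. Uniqueness follows from the usual energy argument (compare \cite{M,St}). What we add is the use of \eqref{KEY}, with an energy adapted to the resolvent, to remove the existence theory from the proof.

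Section \ref{S2} contains the statements and the standard tools. Section \ref{S3} proves the regularity theorem, and Section \ref{S4} treats the control problem.

\section{Main Results and Function Spaces}\label{S2}

\subsection{Main Results}
We write $(\cdot,\cdot)$ and $\|\cdot\|$ for the inner product and norm of $L^2(\Omega)$, and $\|\cdot\|_p$ for the norm of $L^p(\Omega)$. The letter $C$ denotes constants depending only on $\Omega$ and $T$. Set
\begin{gather*}
H^2_N=\{v\in H^2(\Omega):\partial_\eta v=0\},\qquad Y=L^2(0,T;H^1(\Omega)),\\
\mathcal M=\{m\in L^2(0,T;H^3(\Omega)\cap H^2_N):m_t\in Y\},\qquad
\mathcal Z=\{\phi\in Y:\phi_t\in Y^*\}.
\end{gather*}

\begin{Def}\label{WS}
A weak solution of \eqref{LLG} is a function $m\in Y$ with $m_t\in L^2(\Omega_T)$, $|m|=1$ a.e.\ and $m(0)=m_0$, such that for all $\psi\in Y$
\begin{equation}\label{WF}
\int_{\Omega_T}(m_t+m\times m_t)\cdot\psi=-2\sum_{i=1}^2\int_{\Omega_T}(m\times\partial_im)\cdot\partial_i\psi+2\int_{\Omega_T}(m\times u)\cdot\psi .
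\end{equation}
A regular solution is a function $m\in\mathcal M$ satisfying \eqref{LLG} almost everywhere.
\end{Def}

In \cite{PS}, weak solutions must also satisfy an energy inequality, which we do not need. A regular solution has $m\cdot m_t=0$, hence $|m|=1$ and $m_t+m\times m_t=2m\times(\Delta m+u)$. Since $\mathcal M\hookrightarrow C([0,T];H^2)$, it is a weak solution with $\nabla m\in L^4(\Omega_T)$. The main theorem is the converse.

\begin{Thm}[Regularity of Weak Solutions]\label{MAIN}
Let $u\in Y$ and let $m_0$ satisfy \eqref{IC}. If $m$ is a weak solution of \eqref{LLG} with $\nabla m\in L^4(\Omega_T)$, then $m$ is a regular solution, and it is the only one. Moreover,
\begin{multline}\label{EST}
\|m\|^2_{L^\infty(0,T;H^2)}+\|m\|^2_{L^2(0,T;H^3)}+\|m_t\|_Y^2\\
\le C\big(1+\|\Delta m_0\|^2\big)^2\exp\Big(C\big[\|\nabla m\|^4_{L^4(\Omega_T)}+\|u\|_Y^2\big]\Big).
\end{multline}
\end{Thm}

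\begin{Rem}
Since $(1+s^2)^2\le2e^{s^4}$ and $s\le1+s^2$, the right side of \eqref{EST} is at most
\[
\exp\Big(C\big[1+\|\Delta m_0\|^4+\|\nabla m\|^8_{L^4(\Omega_T)}+\|u\|_Y^4\big]\Big).
\]
This is the bound of \cite[Theorem 2.2]{PS}, so Theorem \ref{MAIN} contains that theorem in full.
\end{Rem}

We now describe the control problem. Let $\mathcal U$ be the set of $u\in Y$ for which a regular solution $G(u)$ exists, and let $\mathcal I(u)=\mathcal J(G(u),u)$. For $a,b\in L^\infty(\Omega_T)$ and $R>0$, put
\[
\mathcal U_{ad}=\{u\in\mathcal U:\ a\le u\le b,\ \ \mathcal I(u)\le R/2\}.
\]
For $\widetilde u\in\mathcal U_{ad}$, let $\Lambda(\widetilde u)$ be the cone of all $h\in Y$ with $h\ge0$ where $\widetilde u=a$ and $h\le0$ where $\widetilde u=b$. These relations are understood componentwise. Define
\begin{equation}\label{FN}
\begin{aligned}
F(m,u)&=|\nabla m|^2m+m\times u-m\times(m\times u),\\
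N(m,u)&=\Delta m+m\times\Delta m+F(m,u).
\end{aligned}
\end{equation}
If $m(t)\in H^2$ has unit length, then $m\cdot\Delta m=-|\nabla m|^2$, so $N(m,u)$ equals the right side of the equation in \eqref{LLG}. The linearization $A=D_mN(m,u)$ and its transpose are
\begin{equation}\label{LIN}
Az=\Delta z+m\times\Delta z+Bz,\qquad
\langle A^*\phi,z\rangle=-\big(\nabla z,\nabla(\phi+\phi\times m)\big)+(Bz,\phi),
\end{equation}
where
\[
Bz=2(\nabla m\cdot\nabla z)m+|\nabla m|^2z+z\times(\Delta m+u-m\times u)-m\times(z\times u).
\]
As in \cite[Definition 2.2]{PS}, the adjoint state of $u\in\mathcal U$, with $m=G(u)$, is a function $\phi\in\mathcal Z$ such that $\phi(T)=m(T)-m_\Omega$ and
\begin{equation}\label{ADJ}
\int_0^T\langle\phi_t+A^*\phi,z\rangle\,dt=-\int_{\Omega_T}|\nabla m-\nabla m_d|^2(\nabla m-\nabla m_d)\cdot\nabla z\qquad\forall z\in Y.
\end{equation}

\begin{Thm}[Optimality Conditions]\label{OPT}
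Assume \eqref{IC}, $m_\Omega\in L^2(\Omega)$, $\nabla m_d\in L^6(\Omega_T)$ and $\mathcal U_{ad}\ne\emptyset$.
\begin{enumerate}
\item[(i)] The set $\mathcal U$ is open in $Y$, and each $u\in\mathcal U$ has a unique adjoint state $\Phi(u)$. The maps $G:\mathcal U\to\mathcal M$ and $\Phi:\mathcal U\to\mathcal Z$ are $C^\infty$. With $m=G(u)$ and $\phi=\Phi(u)$,
\begin{equation}\label{DI}
\mathcal I'(u)h=(u,h)_Y+\int_{\Omega_T}\big(\phi\times m+m\times(\phi\times m)\big)\cdot h .
\end{equation}
\item[(ii)] The functional $\mathcal I$ attains its minimum on $\mathcal U_{ad}$, and each minimizer $\widetilde u$ satisfies
\begin{equation}\label{VI}
\mathcal I'(\widetilde u)(u-\widetilde u)\ge0\qquad\forall u\in\mathcal U_{ad}.
\end{equation}
\item[(iii)] Let $\widetilde u\in\mathcal U_{ad}$ satisfy \eqref{VI}, and let $\mathcal I''(\widetilde u)[h,h]\ge\delta\|h\|_Y^2$ on $\Lambda(\widetilde u)$ for some $\delta>0$. Then $\mathcal I(u)\ge\mathcal I(\widetilde u)+\frac\delta4\|u-\widetilde u\|_Y^2$ for all $u\in\mathcal U_{ad}$ sufficiently close to $\widetilde u$ in $Y$.
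\item[(iv)] There is a constant $C_*=C_*(\Omega,T,R,m_0,m_d)$ with the following property. If $\widetilde u\in\mathcal U_{ad}$ satisfies \eqref{VI} and $C_*\|\Phi(\widetilde u)\|_{L^2(\Omega_T)}\le\frac12$, then $\widetilde u$ minimizes $\mathcal I$ on $\mathcal U_{ad}$. If the last inequality is strict, there is no other minimizer.
\end{enumerate}
\end{Thm}

\begin{Rem}
In \cite[Theorem 2.7]{PS}, the place of $C_*$ is taken by
\[
C(\Omega,T)\big\{1+\|G(\widetilde u)\|_{L^\infty(0,T;H^2)}+\|\widetilde u\|_Y\big\}.
\]
The proof given there uses the Lipschitz constant of $G$ from \cite[Lemma 4.2]{PS}, which also depends on $R$ and the data. We display this dependence in {\rm(iv)} and do not claim that it can be removed.
\end{Rem}

\subsection{Function Spaces and Inequalities}
We use the following standard facts. For (a) and (c), see \cite{LM}.

\begin{Lem}\label{STD}
Let $\Omega\subset\mathbb R^2$ be a smooth bounded domain.
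\begin{enumerate}
\item[(a)] {\rm(Neumann problem.)} If $v\in H^1$, $g\in L^2$ and $(\nabla v,\nabla\chi)=(g,\chi)$ for all $\chi\in H^1$, then $v\in H^2_N$, $-\Delta v=g$ and $\|\nabla v\|_{H^1}\le C\|\Delta v\|$. If also $g\in H^1$, then $v\in H^3$ and $\|\nabla v\|_{H^2}\le C\|\nabla\Delta v\|$.
\item[(b)] {\rm(Ladyzhenskaya's inequality.)} $\|f\|_4^2\le C\|f\|\,\|f\|_{H^1}$ for $f\in H^1$.
\item[(c)] {\rm(Chain rule.)} If $v\in L^2(0,T;H^2_N)$ and $v_t\in L^2(\Omega_T)$, then $v\in C([0,T];H^1)$, and $\|\nabla v\|^2$ is absolutely continuous with derivative $-2(v_t,\Delta v)$. Likewise $\mathcal Z\hookrightarrow C([0,T];L^2)$, with $\frac d{dt}\|\phi\|^2=2\langle\phi_t,\phi\rangle$, and $\mathcal M\hookrightarrow C([0,T];H^2_N)$, with $\frac d{dt}\|\Delta z\|^2=-2(\nabla z_t,\nabla\Delta z)$.
\item[(d)] {\rm(Resolvent.)} For $\varepsilon>0$, the operator $S_\varepsilon=(I-\varepsilon\Delta)^{-1}:L^2\to H^2_N$ is bounded and commutes with $\Delta$ on $H^2_N$. On $L^2$ it is a contraction, and it tends strongly to $I$ as $\varepsilon\to0$.
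\end{enumerate}
\end{Lem}

The estimates in (a) have no lower-order terms because of Poincar\'e's inequality: $\Delta v$ has mean zero, and a constant may be subtracted from $v$. Combining (a) and (b), we get
\begin{align}
\|\nabla v\|_4&\le C\|\nabla v\|^{1/2}\|\Delta v\|^{1/2}\le C\|\Delta v\|,&&v\in H^2_N,\label{G1}\\
\|D^2v\|_4&\le C\|\Delta v\|^{1/2}\|\nabla\Delta v\|^{1/2},&&v\in H^3\cap H^2_N.\label{G2}
\end{align}

\section{Weak Solution and Regular Solution}\label{S3}

In this section $m$, $u$ and $m_0$ are as in Theorem \ref{MAIN}, and $F=F(m,u)$.

\subsection{Weak Solution}
We first write the weak formulation as a pointwise equation.

\begin{Lem}\label{H2}
We have $m\in L^2(0,T;H^2_N)$ and
\begin{equation}\label{EP}
m_t=\Delta m+m\times\Delta m+F\qquad\text{a.e. in }\Omega_T .
\end{equation}
For almost every $t$, the function $F(t)$ belongs to $W^{1,4/3}(\Omega)$, and
\begin{equation}\label{DF}
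|\nabla F|\le C\big(|\nabla m||D^2m|+|u||\nabla m|+|\nabla u|\big).
\end{equation}
\end{Lem}

\begin{proof}
Let $\theta\in C_c^\infty(0,T)$ and $\chi\in H^1\subset L^4$. Since $\nabla m\in L^4(\Omega_T)$, we may take $\psi=\theta\,m\times\chi$ in \eqref{WF}. From $|m|=1$ we have $m\cdot m_t=m\cdot\partial_im=0$, and hence
\begin{align*}
(m_t+m\times m_t)\cdot(m\times\chi)&=(m_t-m\times m_t)\cdot\chi,\\
(m\times\partial_im)\cdot\partial_i(m\times\chi)&=\partial_im\cdot\partial_i\chi-|\partial_im|^2\,m\cdot\chi .
\end{align*}
As $H^1$ is separable, for almost every $t$ we obtain $(\nabla m,\nabla\chi)=(g,\chi)$ for all $\chi\in H^1$, where
\[
g=|\nabla m|^2m-m\times(m\times u)-\tfrac12(m_t-m\times m_t)\in L^2(\Omega_T).
\]
By Lemma \ref{STD}(a), $m\in L^2(0,T;H^2_N)$ and
\[
\tfrac12(m_t-m\times m_t)=\Delta m+|\nabla m|^2m-m\times(m\times u).
\]
Applying the map $v\mapsto v+m\times v$ to both sides gives \eqref{EP}.

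For almost every $t$ we have $\nabla m(t),u(t)\in H^1$, so the product rule applies to $F$. It gives \eqref{DF} with one additional term $|\nabla m|^3$. This term is absorbed by the first one, because $|\nabla m|^2=-m\cdot\Delta m\le|\Delta m|$. The right side of \eqref{DF} lies in $L^{4/3}(\Omega)$.
\end{proof}

\subsection{Regular Solution}

\begin{proof}[Proof of Theorem \ref{MAIN}]
\emph{Step 1: the energy estimate.} Fix $\varepsilon>0$, and put $z=S_\varepsilon m$ and $K=\Delta z=S_\varepsilon\Delta m$. Then
\begin{equation}\label{SPLIT}
m=z-\varepsilon K,\qquad \Delta m=K-\varepsilon\Delta K .
\end{equation}
We have $z\in H^1(0,T;H^2_N)$. The first identity and Lemma \ref{H2} therefore give $K\in L^2(0,T;H^2_N)$ and $K_t\in L^2(\Omega_T)$. In particular, $z(t)\in H^3$ for almost every $t$. Define
\[
E=\|K\|^2+\varepsilon\|\nabla K\|^2,\qquad \mathcal D=\|\nabla K\|^2+\varepsilon\|\Delta K\|^2 .
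\]
By Lemma \ref{STD}(c), $E$ is absolutely continuous on $[0,T]$. Since $m_0\in H^2_N$, we have $K(0)=S_\varepsilon\Delta m_0$, and so
\[
E(0)=\big(K(0)-\varepsilon\Delta K(0),K(0)\big)=(\Delta m_0,S_\varepsilon\Delta m_0)\le\|\Delta m_0\|^2 .
\]

Take the inner product of \eqref{EP} with $\Delta K$. By \eqref{SPLIT} and Green's formula, the four terms are
\begin{align*}
(m_t,\Delta K)&=(\Delta z_t,K)-\varepsilon(K_t,\Delta K)=\tfrac12E',\\
(\Delta m,\Delta K)&=(K,\Delta K)-\varepsilon\|\Delta K\|^2=-\mathcal D,\\
(m\times\Delta m,\Delta K)&=(m\times K,\Delta K)=-\textstyle\sum_i(\partial_im\times K,\partial_iK),\\
(F,\Delta K)&=-(\nabla F,\nabla K).
\end{align*}
There are no boundary terms, because $z_t$ and $K$ lie in $H^2_N$. The last identity extends from smooth $F$ by density, since $W^{1,4/3}\hookrightarrow L^2$ and $\nabla K\in L^4$. Now use \eqref{DF}, the bound $|K|\le C|D^2z|$, and $m=z-\varepsilon K$:
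\[
\tfrac12E'+\mathcal D\le C\int_\Omega\Big[|\nabla m|\big(|D^2z|+\varepsilon|D^2K|\big)+|u|\big(|\nabla z|+\varepsilon|\nabla K|\big)+|\nabla u|\Big]|\nabla K| .
\]
Call the three integrals $I_1$, $I_2$, $I_3$. By H\"older's inequality, Lemma \ref{STD}(a), \eqref{G1} and \eqref{G2},
\begin{align*}
I_1&\le\|\nabla m\|_4\big(\|D^2z\|_4\|\nabla K\|+\varepsilon\|\nabla K\|_4\|D^2K\|\big)\\
&\le C\|\nabla m\|_4\big(\|K\|^{1/2}\|\nabla K\|^{3/2}+\varepsilon\|\nabla K\|^{1/2}\|\Delta K\|^{3/2}\big)
\le C\|\nabla m\|_4\,E^{1/4}\mathcal D^{3/4},\\
I_2&\le C\|u\|_4\big(\|K\|+\varepsilon\|\Delta K\|\big)\|\nabla K\|\le C\|u\|_{H^1}E^{1/2}\mathcal D^{1/2},\\
I_3&\le\|u\|_{H^1}\mathcal D^{1/2}.
\end{align*}
The constants do not depend on $\varepsilon$. Young's inequality gives
\[
E'+\mathcal D\le C\big(\|\nabla m\|_4^4+\|u\|_{H^1}^2\big)(1+E).
\]
By Gronwall's lemma, for all $t\in[0,T]$ and with $C\ge1$,
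\begin{equation}\label{GR}
1+E(t)+\int_0^t\mathcal D\le\Gamma:=\big(1+\|\Delta m_0\|^2\big)\exp\Big(C\big[\|\nabla m\|^4_{L^4(\Omega_T)}+\|u\|_Y^2\big]\Big).
\end{equation}

\emph{Step 2: regularity.} As $\varepsilon\to0$, $K=S_\varepsilon\Delta m$ tends to $\Delta m$ in $L^2(\Omega_T)$. By \eqref{GR} and weak lower semicontinuity, both $\|\Delta m\|^2_{L^\infty(0,T;L^2)}$ and $\|\nabla\Delta m\|^2_{L^2(\Omega_T)}$ are at most $\Gamma$. Lemma \ref{STD}(a) and $|m|=1$ then yield
\[
\|m\|^2_{L^\infty(0,T;H^2)}+\|m\|^2_{L^2(0,T;H^3)}\le C\Gamma .
\]
With $w=\Delta m+u\in Y$, equation \eqref{EP} reads $m_t=m\times w-m\times(m\times w)$, which is \eqref{LLG}. Consequently
\[
\|m_t\|_{H^1}\le C\big(\|w\|_{H^1}+\|\nabla m\|_4\|w\|_4\big)\le C\Gamma^{1/2}\|w\|_{H^1},
\]
and $\|m_t\|_Y^2\le C\Gamma(\Gamma+\|u\|_Y^2)\le C\Gamma^2$. Thus $m$ is a regular solution and \eqref{EST} holds.

\emph{Step 3: uniqueness.} Let $n$ be a regular solution with the same data. Put $e=m-n$ and $\rho=|\nabla m|+|\nabla n|\in L^4(\Omega_T)$. Since $m\times\Delta m=\sum_i\partial_i(m\times\partial_im)$ and $|m|=|n|=1$, we have
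\begin{gather*}
(m\times\Delta m-n\times\Delta n,e)=-\textstyle\sum_i(e\times\partial_in,\partial_ie),\\
|F(m,u)-F(n,u)|\le\rho|\nabla e|+(\rho^2+3|u|)|e| .
\end{gather*}
Subtract the equations \eqref{EP} for $m$ and $n$, and test with $e$. By Young's inequality and Lemma \ref{STD}(b),
\begin{align*}
\tfrac12\tfrac d{dt}\|e\|^2+\|\nabla e\|^2
&\le\tfrac12\|\nabla e\|^2+3\big(\|\rho\|_4^2+\|u\|\big)\|e\|_4^2\\
&\le\|\nabla e\|^2+C\big(1+\|\rho\|_4^4+\|u\|^2\big)\|e\|^2 .
\end{align*}
Since $e(0)=0$, Gronwall's lemma gives $e=0$.
\end{proof}

\section{Existence of Optimum and Optimality Conditions}\label{S4}

We follow the usual approach through the implicit function theorem \cite{CC,Tr}. The openness of $\mathcal U$ and the smoothness of $G$ go back to \cite[Proposition 5.1]{PS0}. The idea of deducing global optimality from a small adjoint state is due to \cite{ADH}, and was applied to \eqref{LLG} in \cite{PS}.

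\subsection{Linearized and Adjoint Systems}
In two dimensions, $H^2$ is an algebra embedded in $L^\infty$, and $\|fg\|_{H^1}\le C\|f\|_{H^2}\|g\|_{H^1}$. Hence $N:\mathcal M\times Y\to Y$ is a continuous polynomial. For the same reason, $D_mN(m,u)$ has the form
\begin{equation}\label{CLASS}
\begin{gathered}
A=\Delta+p\times\Delta+B,\qquad B=b_0+b_1\partial_1+b_2\partial_2,\\
p\in\mathcal M,\qquad b_0\in L^2(0,T;H^1),\qquad b_1,b_2\in L^2(0,T;H^2).
\end{gathered}
\end{equation}
Here $p=m$, and the matrices $b_j$ are continuous polynomials of $(m,u)\in\mathcal M\times Y$ with values in the stated spaces. For a general operator \eqref{CLASS}, define $A^*$ by \eqref{LIN} with $p$ in place of $m$.

\begin{Lem}\label{ISO}
For every operator \eqref{CLASS}, the maps
\[
\mathcal M\ni z\mapsto(z_t-Az,z(0))\in Y\times H^2_N,\qquad
\mathcal Z\ni\phi\mapsto(\phi_t+A^*\phi,\phi(T))\in Y^*\times L^2
\]
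are isomorphisms. Their inverses are bounded in terms of $\Omega$, $T$ and the norms of the coefficients in \eqref{CLASS}.
\end{Lem}

\begin{proof}
Let $\beta=1+\|p\|_{H^3}+\|b_0\|_{H^1}+\|b_1\|_{H^2}+\|b_2\|_{H^2}\in L^2(0,T)$. Then
\[
\|p\|_{W^{1,\infty}}\le C\beta,\qquad\|Bz\|_{H^k}\le C\beta\|z\|_{H^{k+1}}\quad(k=0,1).
\]
Together with $p\in L^\infty(\Omega_T)$ and Lemma \ref{STD}(c), this shows that both maps are bounded.

Put $f=z_t-Az$ and $g=\phi_t+A^*\phi$. Test the first equation with $z$ and its gradient with $-\nabla\Delta z$, and test the second with $\phi$. The top-order terms containing $p$ vanish, since $(p\times v)\cdot v=0$. We are left with
\begin{align*}
\tfrac d{dt}\big(\|z\|^2+\|\Delta z\|^2\big)+\|\nabla\Delta z\|^2&\le C\beta^2\big(\|z\|^2+\|\Delta z\|^2\big)+C\|f\|_{H^1}^2,\\
-\tfrac d{dt}\|\phi\|^2+\|\nabla\phi\|^2&\le C\beta^2\|\phi\|^2+C\|g\|^2_{(H^1)^*}.
\end{align*}
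Gronwall's lemma and the equations bound $\|z\|_{\mathcal M}$ and $\|\phi\|_{\mathcal Z}$ by a constant times the norms of the data. The constant is uniform when $(p,B)$ is replaced by $(sp,sB)$ with $0\le s\le1$. For $s=0$ we have Neumann heat equations, and both maps are onto by eigenfunction expansion. By the method of continuity \cite[Theorem 5.2]{GT}, surjectivity persists along a segment of bounded operators that are uniformly bounded below. Hence both maps are onto for $s=1$.
\end{proof}

\subsection{First Order, Second Order and Global Conditions}

\begin{proof}[Proof of Theorem \ref{OPT}]
(i) Let $\bar u\in\mathcal U$. By Lemma \ref{ISO}, the implicit function theorem applies to
\[
(m,u)\mapsto\big(m_t-N(m,u),\,m(0)-m_0\big)
\]
at $(G(\bar u),\bar u)$. It gives zeros $m\in\mathcal M$ depending smoothly on $u$ near $\bar u$. For each of them, $q=|m|^2-1$ solves $q_t=\Delta q+2|\nabla m|^2q$ with zero initial and Neumann data. Since $\|\nabla m\|_\infty^2\in L^1(0,T)$, testing with $q$ gives $q=0$. So $m$ is a regular solution, and $m=G(u)$ by Theorem \ref{MAIN}. Thus $\mathcal U$ is open and $G$ is smooth. As $\mathcal J$ is a continuous polynomial on $\mathcal M\times Y$, $\mathcal I$ is smooth too.

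Because $\nabla m$ and $\nabla m_d$ lie in $L^6(\Omega_T)$, the data of the adjoint problem form a continuous polynomial $\mathcal M\to Y^*\times L^2$. Its operator is a continuous polynomial in $(m,u)$, and is invertible by Lemma \ref{ISO}. Inversion of operators is smooth, so $\Phi$ is well defined and smooth.

Integrating by parts in \eqref{ADJ}, we find
\begin{equation}\label{DUAL}
D_m\mathcal J(m,u)z=\int_{\Omega_T}(z_t-Az)\cdot\phi\qquad\text{for all }z\in\mathcal M\text{ with }z(0)=0 .
\end{equation}
For $z=G'(u)h$ we have $z_t-Az=D_uN(m,u)h=m\times h-m\times(m\times h)$. This gives \eqref{DI}.

(ii) On $\mathcal U_{ad}$, the cost bounds $\|u\|_Y$ and $\|\nabla G(u)\|_{L^4(\Omega_T)}$. By Theorem \ref{MAIN},
\begin{equation}\label{UB}
\|G(u)\|_{\mathcal M}+\|u\|_Y\le M=M(\Omega,T,R,m_0,m_d)\qquad\forall u\in\mathcal U_{ad}.
\end{equation}
So there is a minimizing sequence for which $(G(u_k),u_k)$ converges weakly in $\mathcal M\times Y$. By the Aubin-Lions-Simon theorem \cite[Corollary 4]{Si}, $\mathcal M$ embeds compactly in $C([0,T];W^{1,4})$. The states therefore converge uniformly on $\Omega_T$, and the limit solves \eqref{LLG}. The constraint $a\le u\le b$ is weakly closed. The functional $\mathcal J$ is convex and continuous, hence weakly lower semicontinuous. Thus the limit is admissible and optimal.

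Any minimizer $\widetilde u$ also minimizes $\mathcal I$ on $\{u\in\mathcal U:a\le u\le b\}$, since the additional controls cost more than $R/2$. For $u\in\mathcal U_{ad}$ and small $s>0$, this set contains $\widetilde u+s(u-\widetilde u)$. Differentiating at $s=0$ gives \eqref{VI}.

(iii) If $u\in\mathcal U_{ad}$, then $h=u-\widetilde u\in\Lambda(\widetilde u)$. By Taylor's formula and \eqref{VI},
\[
\mathcal I(u)-\mathcal I(\widetilde u)\ge\tfrac\delta2\|h\|_Y^2+o(\|h\|_Y^2)\qquad\text{as }\|h\|_Y\to0 .
\]

(iv) Let $u\in\mathcal U_{ad}$, and put $h=u-\widetilde u$, $\widetilde m=G(\widetilde u)$, $e=G(u)-\widetilde m$ and $\phi=\Phi(\widetilde u)$. Since $N$ is affine in the control,
\[
e_t-\bar Ae=D_uN(\widetilde m,\widetilde u)h,\qquad e(0)=0,\qquad\bar A:=\int_0^1D_mN(\widetilde m+se,u)\,ds .
\]
The operator $\bar A$ has the form \eqref{CLASS}. By Lemma \ref{ISO} and \eqref{UB}, $\|e\|_{\mathcal M}\le C_1\|h\|_Y$ with $C_1=C_1(\Omega,T,M)$. The second derivative of the polynomial $N$ is bounded on bounded sets, so
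\[
e_t-D_mN(\widetilde m,\widetilde u)e=D_uN(\widetilde m,\widetilde u)h+Q,\qquad\|Q\|_{L^2(\Omega_T)}\le C_*\|h\|_Y^2,
\]
with $C_*=C_*(\Omega,T,M)$. Using the convexity of $\mathcal J$ in $m$, and then \eqref{DUAL}, \eqref{DI} and \eqref{VI}, we conclude that
\begin{align*}
\mathcal I(u)-\mathcal I(\widetilde u)&\ge D_m\mathcal J(\widetilde m,\widetilde u)e+(\widetilde u,h)_Y+\tfrac12\|h\|_Y^2\\
&=\mathcal I'(\widetilde u)h+\int_{\Omega_T}Q\cdot\phi+\tfrac12\|h\|_Y^2
\ \ge\ \big(\tfrac12-C_*\|\phi\|_{L^2(\Omega_T)}\big)\|h\|_Y^2 .
\end{align*}
Both assertions of (iv) follow.
\end{proof}

\begin{thebibliography}{99}

\bibitem{ADH} A. Ahmad Ali, K. Deckelnick and M. Hinze, \emph{Global minima for semilinear optimal control problems}, Comput. Optim. Appl. 65 (2016), 261--288.

\bibitem{AS} F. Alouges and A. Soyeur, \emph{On global weak solutions for Landau-Lifshitz equations: existence and nonuniqueness}, Nonlinear Anal. 18 (1992), 1071--1084.

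\bibitem{CaF} G. Carbou and P. Fabrie, \emph{Regular solutions for Landau-Lifschitz equation in a bounded domain}, Differential Integral Equations 14 (2001), 213--229.

\bibitem{CC} E. Casas and K. Chrysafinos, \emph{Analysis of the velocity tracking control problem for the 3D evolutionary Navier-Stokes equations}, SIAM J. Control Optim. 54 (2016), 99--128.

\bibitem{CH} P.-H. Chung and D. Han, \emph{Continuation and threshold global strong solutions for the two-dimensional Landau-Lifshitz-Gilbert equation}, arXiv:2610.02714.

\bibitem{DIP} G. Di Fratta, M. Innerberger and D. Praetorius, \emph{Weak-strong uniqueness for the Landau-Lifshitz-Gilbert equation in micromagnetics}, arXiv:1910.04630.

\bibitem{DS} E. Dumas and F. Sueur, \emph{On the weak solutions to the Maxwell-Landau-Lifshitz equations and to the Hall-Magneto-Hydrodynamic equations}, arXiv:1304.5694.

\bibitem{GT} D. Gilbarg and N. S. Trudinger, \emph{Elliptic Partial Differential Equations of Second Order}, 2nd ed., Springer, 1983.

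\bibitem{H} A. Hocquet, \emph{Struwe-like solutions for the stochastic harmonic map flow}, arXiv:1611.01565.

\bibitem{LM} J.-L. Lions and E. Magenes, \emph{Non-Homogeneous Boundary Value Problems and Applications}, Vol. I, Springer, 1972.

\bibitem{M} C. Melcher, \emph{Global solvability of the Cauchy problem for the Landau-Lifshitz-Gilbert equation in higher dimensions}, arXiv:1105.1597.

\bibitem{PS0} S. Patnaik and K. Sakthivel, \emph{Optimal control of the 2D Landau-Lifshitz-Gilbert equation with control energy in effective magnetic field}, arXiv:2309.02786.

\bibitem{PS} S. Patnaik and K. Sakthivel, \emph{Analysis of the magnetization control problem for the 2D evolutionary Landau-Lifshitz-Gilbert equation}, arXiv:2312.05165. Our numbering and comments refer to this version. A later version is \emph{Optimal control strategies for the Landau-Lifshitz-Gilbert equation through spatio-temporal control and fixed magnetic field coils}, ESAIM Control Optim. Calc. Var. 32 (2026), article 33.

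\bibitem{Si} J. Simon, \emph{Compact sets in the space $L^p(0,T;B)$}, Ann. Mat. Pura Appl. 146 (1987), 65--96.

\bibitem{St} M. Struwe, \emph{On the evolution of harmonic mappings of Riemannian surfaces}, Comment. Math. Helv. 60 (1985), 558--581.

\bibitem{Tr} F. Tr\"oltzsch, \emph{Optimal Control of Partial Differential Equations: Theory, Methods and Applications}, American Mathematical Society, 2010.

\end{thebibliography}

\end{document}
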